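# Input-to-State Stabilization of a Coupled Nonlinear ODE-Heat System in Critical Cases: Gevrey Order Two Is the Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how regular a stabilizing feedback of a nonlinear ODE must be for stabilizability to survive when the input passes through a heat equation, with no restriction on the linearization or on growth at infinity. Suppose that a $C^1$ feedback gives the ODE an input-to-state stability (ISS) Lyapunov function. Suppose also that, near the origin, the feedback and the closed-loop data are of Gevrey order two in the state and of order below two in time. We show that a static boundary feedback then makes the coupled system globally ISS in the sup-norm. For Gevrey order $\sigma>2$, the same holds if the ODE feedback has a robustness margin $\exp(-ar^{-1/(\sigma-2)})$ at distance $r$ from the origin, with $a$ small enough. For every $\sigma>2$, an explicit planar plant shows that this condition is optimal up to a constant factor in $a$. That plant can be stabilized through a short rod, but through a long rod no control makes it converge with bounded temperature.

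## 1. Introduction

### 1.1. Literature Review and Research Motivation

An ODE driven by the far end of a heat equation is the basic model of a plant whose input arrives by diffusion. For linear plants, such an actuator does not affect stabilizability. This was shown by backstepping in [2] for cascades and in [3] for two-way coupling. Bi, Zheng, Zhu and Zhang [1] obtained ISS for analytic time-varying coefficients. Their design first solves a gain equation by a power series and then stabilizes the remaining error. They list nonlinear coupled systems as future work.

For nonlinear plants, the reference point is the backstepping lemma: a smoothly stabilizable system remains so behind any finite chain of integrators [4, 5]. Transport and wave actuators can also be compensated under completeness assumptions [6, 7]. These results include the *critical cases*, in which the linearization is not stabilizable and convergence is not exponential.

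Less is known for diffusion. Triangular nonlinearities of linear growth are treated in [8, 9], and the observer problem in [11]. The closest work is that of Irscheid, Gehring, Deutscher and Rudolph [10]. They obtain asymptotic stability from a nonlinear transformation defined by a Cauchy problem in the space variable. Such Cauchy problems require Gevrey data, as does the series in [1].

This raises the question of whether Gevrey regularity belongs to the methods or to the problem. In other words, is the backstepping lemma true for a heat actuator?

### 1.2. Challenges and Contributions

The first difficulty is at the origin. The far-end temperature of a bounded solution in an insulated rod is of Gevrey order two in time. It can therefore only approximate the input requested by a smooth feedback, and in a critical case the tolerated error may vanish faster than any power of the state.

The second difficulty is at infinity. Both the ODE and the boundary flux may cause blow-up, so the actuator must respond faster as the state grows.

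The contributions are as follows. Throughout, the plant is locally Lipschitz and its ODE has a $C^1$ feedback with an ISS Lyapunov function.

1. If the closed-loop data are of Gevrey order $\sigma\le2$ near the origin, and of order below two in time, then the coupled system is globally input-to-state stabilizable (Theorem 4.1). The control law is static. On each bounded set it uses finitely many Fourier coefficients of the temperature.
2. For every $\sigma>2$ this statement is false (Theorem 5.1). The counterexample is stabilizable behind any number of integrators, and its obstruction applies even to open-loop controls.
3. For $\sigma>2$, robustness compensates for missing regularity. The borderline margin is $\exp(-ar^{-1/(\sigma-2)})$: small $a$ is sufficient, and large $a$ is not.

To our knowledge, neither the global ISS result nor a converse of this kind has been published.

Several ingredients are known. Fixing the gain function first is the idea of [1], and its series is the flatness expansion [12]. We truncate it optimally, as in averaging theory [15]. Our description of the rod as an infinite chain of lags realizes the product formula for $\cosh\sqrt s$; compare [16]. We also use nonlinear damping [5] and changes of supply rate [14]. Finite-order obstructions caused by the regularity of controls appear in [17].

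### 1.3. Organization and Notation

Section 2 states the problem, Section 3 constructs the controller, and Section 4 proves ISS. Section 5 proves sharpness, and Section 6 concludes. Three proofs are deferred to the Appendix.

*Notation.* We write $\|\cdot\|$ for the norm of $L^\infty(0,1)$ and set $\mathcal H=\mathbb R^N\times L^\infty(0,1)$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The letter $C$ denotes a constant, and $\Lambda$ denotes a continuous nondecreasing function from $[0,\infty)$ to $[1,\infty)$. Both may change between occurrences, but neither depends on time or on the solution.

## 2. Problem Statement

For $x\in(0,1)$ and $t>0$, consider
$$
\begin{aligned}
\dot X&=F(t,X,u(0,t),D(t)),\\
u_t&=u_{xx}+c(t)u+f(x,t),\\
u_x(0,t)&=h(t,X,u(0,t))+d_0(t),\\
u(1,t)&=U(t)+d_1(t),
\end{aligned}\tag{1}
$$
with initial state $(X_0,u_0)\in\mathcal H$ and control $U$. The disturbances are measurable and locally bounded. We put
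$$d(t)=|D(t)|+\|f(\cdot,t)\|+|d_0(t)|+|d_1(t)|.$$

The following two assumptions are always in force.

**(A1)** The function $c$ is measurable, with $|c|\le\bar c$. The functions $F(t,X,v,D)$ and $h(t,X,v)$ are measurable in $t$ and vanish at $(X,v,D)=0$. They are Lipschitz in $(X,v,D)$ on bounded sets, uniformly in $t$.

**(A2)** There are $C^1$ functions $\kappa(t,X)$ and $V(t,X)$, and $\alpha_1,\alpha_2,\alpha_3,\gamma_0\in\mathcal K_\infty$, such that
$$\kappa(t,0)=0,\qquad |\kappa_t|\le\Lambda(|X|)|X|,\qquad |\kappa_X|+|V_X|\le\Lambda(|X|),$$
$$\alpha_1(|X|)\le V\le\alpha_2(|X|),\qquad V_t+V_XF(t,X,\kappa,D)\le-\alpha_3(|X|)+\gamma_0(|D|).$$

For time-invariant data, (A2) holds whenever a $C^1$ feedback vanishing at $0$ makes the ODE ISS with respect to $D$ [13]. If $D$ is absent, global asymptotic stability suffices. Write
$$F_\kappa=F(t,X,\kappa(t,X),0),\qquad h_\kappa=h(t,X,\kappa(t,X)).$$

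**Definition 2.1.** A function $m\in\mathcal K$ is a *margin* of $\kappa$ if, for some $\delta>0$, there is a $C^1$ function $V_m(t,X)$ on $\{|X|\le\delta\}$ with the following properties. It lies between two $\mathcal K$ functions of $|X|$, its $X$-gradient is bounded, and
$$\partial_tV_m+\partial_XV_m\,F(t,X,\kappa+e,0)\le-m(|X|)^2+e^2\qquad(|X|,|e|\le\delta).$$

Every feedback in (A2) has some margin, by the first step of Appendix B. Linear margins correspond to the noncritical case.

**Definition 2.2.** The closed-loop data are *of order $\sigma$* if there are $\delta,M,R>0$ and $\sigma'\in[1,2)$ such that $c$, $\kappa$, $h_\kappa$ and the components of $F_\kappa$ are smooth for $|X|\le\delta$ and each satisfies there
$$|\partial_t^i\partial_X^\beta\phi|\le MR^{i+|\beta|}(i!)^{\sigma'}(|\beta|!)^\sigma\qquad\text{for all }i,\beta\text{ and }t\ge0.$$
In this case, $L>0$ denotes a constant with $|F_\kappa|\le L|X|$ for $|X|\le\delta$.

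We assume **one** of the following local conditions.

- **(C1)** The data are of order $\sigma\le2$. No margin is prescribed, and we set $m\equiv0$.
- **(C2)** The data are of order $\sigma>2$, and $m(r)=\exp(-ar^{-1/(\sigma-2)})$ is a margin for some $a>0$ with $8(N+1)LR\,a^{\sigma-2}\le1$.
- **(C3)** The function $m(r)=\varepsilon r^k$ is a margin for some $\varepsilon>0$ and integer $k\ge1$. If $k\ge2$, then $c,\kappa,h_\kappa,F_\kappa$ are independent of $t$ and of class $C^k$ near $0$.

**Remark 2.1.** The plant of [1] has $F=AX+Bv+D$, $h=lv+CX$ and $\kappa=KX$. It satisfies (C1), and also (C3) with $k=1$, for every real $l$. We use the sup-norm in place of the $L^2$-norm of [1] because $F$ may grow arbitrarily in $u(0,t)$.

Solutions are mild: $X$ is locally absolutely continuous, and $u$ is bounded on compact time intervals and given by Green's formula. In particular, $u$ is continuous for $x<1$ and $t>0$.

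Let $S(t)$ be the heat semigroup with a Neumann condition at $0$ and a Dirichlet condition at $1$. By the maximum principle, a solution of $w_t=w_{xx}+cw+g$ with $w_x(0,t)=q$ satisfies
$$\|w(t)\|\le\exp(\bar c(t-s))\Big(\|S(t-s)w(s)\|+\|w(1,\cdot)\|_{L^\infty(s,t)}+\int_s^t\Big(\|g\|+\frac{|q|}{\sqrt{t-\tau}}\Big)d\tau\Big).\tag{2}$$

## 3. Controller Design

We first choose a temperature profile $\Theta(x,t,X)$ that delivers the input $\kappa$ at $x=0$. We then stabilize the deviation from this profile.

### 3.1. The Choice of a Nonlinear Gain Function

Let $\mathcal T\phi=\phi_t+\phi_XF_\kappa-c\phi$. The nonlinear counterpart of the gain equation of [1] is
$$\Theta_{xx}=\mathcal T\Theta,\qquad \Theta|_{x=0}=\kappa,\qquad\Theta_x|_{x=0}=h_\kappa.$$
It is enough to solve it within the margin.

**Theorem 3.1.** *Under any of (C1)–(C3), there is a function $\Theta$, of class $C^2$ in $x$ and $C^1$ in $(t,X)$, such that*
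$$\Theta(0,t,X)=\kappa,\qquad\Theta(x,t,0)=0,\qquad|\Theta_x|+|\Theta_{xx}|+|\Theta_t|+|\Theta_X|\le\Lambda(|X|),$$
*and, for small $|X|$,*
$$|\Theta_{xx}-\mathcal T\Theta|+|\Theta_x(0,t,X)-h_\kappa|\le Cm(|X|).\tag{3}$$

The proof uses the following estimate, established in Appendix A.

**Lemma 3.1.** *Let the data be of order $\sigma\ge2$. Put*
$$\delta_*=\frac1{4(N+1)LR},\qquad\delta_n=\min\{\delta,\ \delta_*(n+1)^{2-\sigma}\}.$$
*For $\phi\in\{\kappa,h_\kappa\}$, $n\ge0$ and $|X|\le\delta_n$,*
$$|\mathcal T^n\phi|+|\mathcal T^{n+1}\phi|+|\partial_t\mathcal T^n\phi|+\delta_n|\partial_X\mathcal T^n\phi|\le C\delta_n(2n)!\,3^{-n},$$
*with $C$ independent of $n$.*

*Proof of Theorem 3.1.* Consider (C1) and (C2) first. In (C1) we may take $\sigma=2$. Choose a smooth cutoff $\zeta$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. Put $\zeta_n(X)=\zeta(X/\delta_n)$ and
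$$\theta_n=\frac{x^{2n}}{(2n)!}\mathcal T^n\kappa+\frac{x^{2n+1}}{(2n+1)!}\mathcal T^nh_\kappa,\qquad\Theta=(1-\zeta_0)\kappa+\sum_{n\ge0}\zeta_n\theta_n.$$

By Lemma 3.1, the series converges uniformly together with the required derivatives. Clearly $\Theta(0,t,X)=\kappa$. Also $\Theta(x,t,0)=0$, because $\mathcal T$ preserves vanishing at $X=0$.

Let $|X|<\delta_0/2$. Then $\Theta_x(0,t,X)=h_\kappa$, and the identity $\partial_x^2\theta_{n+1}=\mathcal T\theta_n$ gives
$$\Theta_{xx}-\mathcal T\Theta=\sum_{n\ge0}\big[(\zeta_{n+1}-\zeta_n)\mathcal T\theta_n-(\nabla\zeta_n\cdot F_\kappa)\theta_n\big].$$
The $n$th term is bounded by $C3^{-n}$ and vanishes if $|X|\le\delta_{n+1}/2$. For $\sigma=2$, all terms therefore vanish. For $\sigma>2$, only indices with $n+2>(\delta_*/(2|X|))^{1/(\sigma-2)}$ contribute. The sum is then bounded by
$$C\exp\big(-(\delta_*/(2|X|))^{1/(\sigma-2)}\big).$$
This proves (3), since (C2) says that $a^{\sigma-2}\le\delta_*/2$.

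Under (C3) with $k=1$, take $\Theta=\kappa$. For $k\ge2$, apply the construction with $\sigma=2$ to the Taylor polynomials $\hat F,\hat\kappa,\hat h$ of degree $k-1$ of $F_\kappa,\kappa,h_\kappa$. Call the result $\hat\Theta$, and set $\Theta=\hat\Theta+\kappa-\hat\kappa$. Near $0$ the two residuals are
$$\hat\Theta_X(\hat F-F_\kappa)-\mathcal T(\kappa-\hat\kappa)\qquad\text{and}\qquad\hat h-h_\kappa.$$
Both are $O(|X|^k)$. ∎

### 3.2. The Error System as a Chain of Lags

Put
$$w=u-\Theta(\cdot,t,X(t)),\qquad e=w(0,t)=u(0,t)-\kappa,\qquad e_0=U-\Theta(1,t,X).$$
Then $w_t=w_{xx}+cw+g$, $w_x(0,t)=q$ and $w(1,t)=e_0+d_1$, where
$$g=f+\Theta_{xx}-\mathcal T\Theta-\Theta_X\big(F(t,X,\kappa+e,D)-F_\kappa\big),$$
$$q=h(t,X,\kappa+e)-\Theta_x(0,t,X)+d_0.$$

For $j\ge1$, let $p_j$ be the multiple of $\cos^{2j-1}(\pi x/2)$ with $\int_0^1p_j=1$, and let $\mu_j=(2j-1)^2\pi^2/4$. The Wallis recursion gives
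$$p_1(0)=\frac\pi2,\qquad p_j(0)=\frac{2j-1}{2j-2}\,p_{j-1}(0)\le\frac\pi2\sqrt{2j-1}.$$
All $p_j$ satisfy $p_j'(0)=p_j(1)=0$. Differentiation gives $p_1''=-\mu_1p_1$, $p_1'(1)=-\mu_1$, and
$$p_j''=\mu_j(p_{j-1}-p_j),\qquad p_j'(1)=0\qquad(j\ge2).$$
The moments $e_j=\int_0^1wp_j\,dx$ therefore satisfy
$$\dot e_j=\mu_j(e_{j-1}-e_j)+ce_j+s_j,\qquad s_j=\int_0^1gp_j\,dx-p_j(0)q+\mu_1d_1\mathbf 1_{j=1}.\tag{4}$$

Since $p_j$ concentrates at $0$, we have $e_j(t)\to e(t)$ for $t>0$. Thus the control enters at the start of the chain (4), and the ODE is driven by its limit. Note also that $p_1,\dots,p_n$ span the same space as the first $n$ eigenfunctions $\cos(\sqrt{\mu_j}\,x)$.

The next lemma is proved in Appendix B.

**Lemma 3.2.** *There are $\alpha_4,\gamma\in\mathcal K_\infty$, $\delta'>0$, and a $C^1$ function $V_1(t,X)$ lying between two $\mathcal K_\infty$ functions of $|X|$, such that*
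$$\partial_tV_1+\partial_XV_1\,F(t,X,\kappa+e,D)\le-\alpha(X)+\Lambda(|X|)\Lambda(|e|)e^2+\gamma(|D|),$$
*where $\alpha(X)=\alpha_4(|X|)+m(|X|)^2\mathbf 1_{|X|\le\delta'}$.*

The left side of (3) is at most $\Lambda(|X|)\sqrt{\alpha(X)}$ for all $X$, because $\alpha$ is bounded below away from the origin. Using (A1) and enlarging $\gamma$, we can therefore fix a function $\Lambda_0$ of type $\Lambda$ and a continuous $A(X)\ge1$ such that
$$
\begin{gathered}
\|g\|+|q|\le A\rho,\qquad|s_j|\le\sqrt j\,A\rho,\qquad|\dot X|\le A(1+\rho),\\
\dot V_1\le-\alpha+A\Lambda_0(|e|)e^2+\gamma(d),
\end{gathered}\tag{5}
$$
where
$$\rho=\sqrt{\alpha(X)}+\Lambda_0(|e|)|e|+\gamma(d).$$

### 3.3. Derivation of the Target System

Fix a smooth $b(X)\ge A(X)+1$. Fix also an even convex $C^2$ function $\Phi$ with $\Phi(0)=0$ and
$$\Phi(s)\ge(\Lambda_0(|s|)s)^2+(\Lambda_0(|s|)s)^4,$$
which is obtained by taking $\Phi''$ large enough. The function $\Psi(s)=\Phi'(s)/s$ extends continuously to $0$, and $s^2\le\Phi(s)\le s\Phi'(s)$. Put
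$$\omega_j=j^{-5/4},\qquad\Omega_j=1+\sum_{i\ge j}\omega_i,$$
so that $\sum_j\omega_j\le5$ and $1\le\Omega_j\le6$.

The transformation and the control law are
$$z_j=e_j+k_{j+1}z_{j+1}\quad(j\ge1),\qquad\quad U=\Theta(1,t,X)-k_1z_1,\tag{6}$$
with gains
$$k_j=\sum_{n\ge j}\chi_j(\lambda_n-T_n)\,K_{j,n}(X,z_j,\dots,z_n),\qquad\lambda_n=|X|^2+z_n^2.\tag{7}$$
Here $\chi_j:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,-1/j]$, and equals $1$ on $[-1/(j+1),\infty)$. Thus the first $n$ stages are damped when $\lambda_n$ reaches the threshold $T_n$.

It remains to choose $T_n$ and $K_{j,n}$. Let $k_j^n$ be the sum (7) stopped at index $n$, with $k_j^n=0$ for $j>n$. For $j\le n$, define functions of $(X,z_j,\dots,z_n)$ by
$$
\begin{aligned}
B_{j,n}={}&\bar c\,j^{5/8}+\sqrt j\,A+n(\mu_j+\bar c)k^n_{j+1}+A(n+|z_{j+1}|)\,|\partial_Xk^n_{j+1}|\\
&+\sum_{i=j+1}^n\big|\partial_{z_i}(k^n_{j+1}z_{j+1})\big|\,\big(n\mu_i(2+k_i^n)+B_{i,n}\big),\\
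H_{j,n}={}&\frac6{\mu_j}\Big(bB_{j,n}+A|\nabla b|\,(j^{5/8}+|z_j|)\Big).
\end{aligned}
$$

For $n=j$, no gain appears in these formulas, and $H_{j,j}\Psi(z_j)\le\Lambda(\lambda_j)j^{-11/8}$ with $\Lambda$ independent of $j$. Let $T_j$ be the largest integer in $[1,j]$ with $8\Lambda(T_j)\le j^{1/8}$, or $0$ if there is none. Then $T_j\to\infty$, and
$$\lambda_j<T_j\quad\Longrightarrow\quad H_{j,j}\Psi(z_j)\le\omega_j/8.\tag{8}$$

Now, for $n=1,2,\dots$, and for each $n$ in the order $j=n,\dots,1$, choose a smooth function
$$K_{j,n}\ge\frac{15H_{j,n}^2\Psi(z_j)}{\omega_j}+B_{j,n}^2.\tag{9}$$
This is possible because the right side is continuous and involves only those $K_{i,n'}$ with $i>j$ and $n'\le n$.

To solve (6), call $n\ge1$ a *depth* if $|X|^2+e_i^2<T_i-1$ for all $i>n$. Given a depth, set $z_i=e_i$ for $i\ge n$, and compute $z_{n-1},\dots,z_1$ successively with the gains $k_j^n$. This solves (6). It is the only bounded solution, since any bounded solution has $k_i=0$ for large $i$. The depth condition can equivalently be read with $z_i$ in place of $e_i$.

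Every set on which $X$ and $\sup_j|e_j|$ are bounded has a common depth $n$. On bounded subsets of $\mathcal H$, the control is therefore a $C^1$ function of $t$, $X$ and $n$ Fourier coefficients of $u$.

Put $z_0=0$ and $\eta_j=k_jz_j$. Then (4) and (6) give the target system
$$\dot z_j=\mu_j(z_{j-1}-z_j-k_jz_j)+r_j,\qquad r_j=cz_j+s_j+(\mu_j-c)\eta_{j+1}+\dot\eta_{j+1}.\tag{10}$$
Define
$$E=\alpha(X)+\Phi(e)+\sum_j\omega_j\Phi(z_j),\qquad\Delta=\sqrt{3\big(E+\gamma(d)^2\big)}.$$
These satisfy $\rho\le\Delta$ and $|z_j|\le j^{5/8}\Delta$.

**Proposition 3.1.** *Along a closed-loop solution, for almost every $t$ and every $j$, one of the following holds:*

1. *(passive stage) $\lambda_j<T_j$, $r_j=cz_j+s_j$ and $|r_j|\le B_{j,j}\Delta$;*
2. *(active stage) for some $n\ge j$, $|r_j|\le B_{j,n}\Delta$ and $k_j\ge K_{j,n}$.*

*Proof.* Suppose that $n\ge j$ and
$$\lambda_{n'}\le T_{n'}-\frac1{j+1}\qquad\text{for all }n'>n.\tag{11}$$
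For $i>j$ and $n'>n$, both $\chi_i$ and $\chi_i'$ vanish at $\lambda_{n'}-T_{n'}$. Hence, for $i>j$, the gains $k_i$ and $k_i^n$ agree at this point together with their first derivatives. In particular, $r_n=cz_n+s_n$, so $|r_n|\le B_{n,n}\Delta$.

We proceed downward. Let $j\le l<n$, and suppose that $|r_i|\le B_{i,n}\Delta$ for $l<i\le n$. For these $i$, (10) gives
$$|\dot z_i|\le\big(n\mu_i(2+k_i^n)+B_{i,n}\big)\Delta.$$
By (5), we also have $|z_{l+1}||\dot X|\le A(n+|z_{l+1}|)\Delta$. The chain rule for $\eta_{l+1}$ now yields $|r_l|\le B_{l,n}\Delta$. Thus (11) implies $|r_j|\le B_{j,n}\Delta$.

If $\lambda_n\le T_n-1/(j+1)$ for every $n\ge j$, we take $n=j$ and obtain the first case. Otherwise, let $n$ be the largest index for which this fails. It exists because $z$ is bounded and $T_n\to\infty$. Then (11) holds and $\chi_j(\lambda_n-T_n)=1$, which gives the second case. ∎

**Proposition 3.2.** *The closed loop (1), (6) has a unique maximal solution for every initial state in $\mathcal H$. If its interval of existence is bounded, then $|X|+\|u\|$ is unbounded on it.*

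The proof is in Appendix C.

## 4. ISS Assessment of the Closed-Loop System

### 4.1. Auxiliary Tools

Call a nonnegative quantity $y(t)$ *ISS-bounded* if, along every maximal solution,
$$y(t)\le\beta(|X_0|+\|u_0\|,t)+\hat\gamma(\|d\|_{L^\infty(0,t)}),$$
with $\beta\in\mathcal{KL}$ and $\hat\gamma\in\mathcal K$ independent of the solution. Let $I_t=[\max\{t-1,0\},t]$.

This property is preserved by sums, products, $\mathcal K$ functions and suprema over $I_t$. If $y_1$ and $y_2$ have it, so does $\Lambda(y_1)y_2$. If $y$ has it and $0<\vartheta<1$, so does $\sum_{0\le i\le t}\vartheta^iy(t-i)$, as one sees by splitting the sum at $i=t/2$.

Put $Z(t)=\sup_j|z_j(t)|$. Bounded sets have a common depth, and $z=0$ when all $e_j$ vanish. Hence $Z(0)$ is bounded by a $\mathcal K$ function of $|X_0|+\|u_0\|$.

### 4.2. Estimate for the Target System via a Lyapunov Functional

Define
$$W=V_1(t,X)+b(X)\sum_{j\ge1}\frac{\Omega_j}{\mu_j}\Phi(z_j).$$

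**Lemma 4.1.** *The quantities $W$, $|X|$, $\int_{I_t}\Delta^2$ and $\int_{I_t}(A\rho)^4$ are ISS-bounded.*

*Proof.* Let $W_n$ be $W$ with the sum stopped at $n$. By convexity and summation by parts,
$$\sum_{j\le n}\Omega_j\Phi'(z_j)(z_{j-1}-z_j)\le\sum_{j\le n}\Omega_j\big(\Phi(z_{j-1})-\Phi(z_j)\big)=-\sum_{j\le n}\omega_j\Phi(z_j)-\Omega_{n+1}\Phi(z_n).$$
Hence (5) and (10) give
$$\dot W_n\le-\alpha+A\Phi(e)+\gamma(d)-b\Phi(z_n)-\sum_{j\le n}\omega_j\Phi(z_j)+\sum_{j\le n}\mathcal I_j,\tag{12}$$
where
$$\mathcal I_j=\frac{\Omega_j}{\mu_j}\big(b\Phi'(z_j)r_j+\dot b\,\Phi(z_j)\big)-b\,\Omega_jk_jz_j\Phi'(z_j).$$

Since $\Phi(z_j)\le z_j\Phi'(z_j)$, we have
$$|\dot b|\,\Phi(z_j)\le A|\nabla b|\,(j^{5/8}+|z_j|)\,|\Phi'(z_j)|\,\Delta.$$
Let $H$ be $H_{j,j}$ at a passive stage, and the function $H_{j,n'}$ with the index $n'$ from Proposition 3.1 at an active stage. Young's inequality gives
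$$\mathcal I_j\le H|\Phi'(z_j)|\Delta-k_j\Psi(z_j)z_j^2\le\frac{\omega_j}{60}\Delta^2+\Big(\frac{15H^2\Psi(z_j)}{\omega_j}-k_j\Big)\Psi(z_j)z_j^2.$$
At an active stage, the last term is nonpositive by (9). At a passive stage, it is at most $\omega_j\Phi(z_j)/4$ by (8). Therefore
$$\sum_{j\le n}\mathcal I_j\le\frac{\Delta^2}{12}+\frac E4\le\frac E2+\gamma(d)^2.$$

Integrate (12) and let $n\to\infty$. On compact time intervals, $z_n\to e$ boundedly for $t>0$. Since $b\ge A+1$, we obtain
$$W(t)-W(s)\le\int_s^t\Big(-\frac E2+\gamma(d)+\gamma(d)^2\Big)d\tau.\tag{13}$$

We have $|X|\le\alpha_4^{-1}(E)$. Since $\mu_j^{-1}\le\omega_j$, we also have $W\le V_1+6bE$. Thus $E\ge\alpha_5(W)$ for some $\alpha_5\in\mathcal K_\infty$. As $W$ is continuous in $t$, (13) and the comparison lemma show that $W$ is ISS-bounded. So are $|X|$ and, by (13), $\int_{I_t}E$. The remaining claims follow from the definition of $\Delta$ and from
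$$\rho^4\le27\big(\alpha^2+\Phi(e)+\gamma(d)^4\big).\qquad∎$$

### 4.3. Estimate for the Depth via a Maximum Principle

A bound on $W$ does not limit the number of active stages, so it does not yet bound the control. The next lemma supplies what is missing.

**Lemma 4.2.** *There is an ISS-bounded $y$ with $Z\le C+y$.*

*Proof.* Let $Q=\Delta^2+(A\rho)^4$. We claim that, for almost every time at which $|z_j|\ge1$,
$$\frac d{dt}|z_j|\le\mu_j(|z_{j-1}|-|z_j|)+(\bar c+1)j^{2/3}+Q.\tag{14}$$
At an active stage, (9) gives
$$|r_j|-\mu_jk_j|z_j|\le B_{j,n}\Delta-B_{j,n}^2\le\Delta^2.$$
At a passive stage, $z_j^2<T_j\le j$, so
$$|r_j|\le\bar c\sqrt j+\sqrt j\,A\rho\le(\bar c+1)j^{2/3}+(A\rho)^4.$$
This proves (14).

Let $P_0=1$ and $P_j=P_{j-1}+j^{2/3}/\mu_j$. This sequence increases to a finite limit $P$. Put $Y_*=2(\bar c+1)$, and define $Y$ by
$$\dot Y=-\frac{Y-Y_*}{2P}+Q,\qquad Y(0)=Y_*+Z(0).$$
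Then $Y\ge Y_*$, and
$$P_j\dot Y-\mu_j(P_{j-1}-P_j)Y\ge-\frac Y2+Q+j^{2/3}Y\ge(\bar c+1)j^{2/3}+Q.$$
Thus $P_jY\ge1$ is a supersolution of (14). Induction on $j$, starting from $z_0=0$, gives $|z_j|\le P_jY$. Hence $Z\le PY$. Finally, $Y-Y_*$ is ISS-bounded by Lemma 4.1 and variation of constants. ∎

### 4.4. Estimate for the Closed-Loop System

**Theorem 4.1.** *Assume (A1), (A2) and one of (C1)–(C3). Under the static feedback (6), system (1) has a unique global solution for every $(X_0,u_0)\in\mathcal H$. There are $\beta\in\mathcal{KL}$ and $\hat\gamma\in\mathcal K$ such that*
$$|X(t)|+\|u(\cdot,t)\|\le\beta(|X_0|+\|u_0\|,t)+\hat\gamma(\|d\|_{L^\infty(0,t)})\qquad(t\ge0).$$
*On each bounded subset of $\mathcal H$, the feedback is a $C^1$ function of $t$, $X$ and finitely many Fourier coefficients of $u$. It is independent of $t$ if $F$, $h$, $c$ and $\kappa$ are.*

*Proof.* A bound on $|X|+Z$ gives a common depth $n$ and a bound on all gains. Moreover, $\eta_j=0$ for $j>n$, and $z_j^2\le\mu_nW$ for $j\le n$. Hence
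$$\sup_j|\eta_j|\le\Lambda(|X|+Z)\sqrt W.$$
This is ISS-bounded by Lemmas 4.1 and 4.2. So is $|e_j|=|z_j-\eta_{j+1}|$ for each fixed $j\ge0$.

Expand $S(1)$ in the eigenfunctions $\cos(\sqrt{\mu_j}\,x)$. For a sufficiently large fixed $n_0$,
$$\exp(\bar c)\,\|S(1)w\|\le\frac12\|w\|+C\sum_{j=1}^{n_0}|e_j|.$$
Now apply (2) on $I_t$. By (5) and Hölder's inequality, its integral term is at most $C\big(\int_{I_t}(A\rho)^4\big)^{1/4}$. There is therefore an ISS-bounded $y$ such that
$$\|w(t)\|\le\tfrac12\|w(t-1)\|+y(t)\quad(t\ge1),\qquad\|w(t)\|\le\exp(\bar c)\|w(0)\|+y(t)\quad(t\le1).$$

Iteration shows that $\|w\|$ is ISS-bounded. So is $\|u\|\le\|w\|+\Lambda(|X|)|X|$. Proposition 3.2 now gives global existence. The form of the feedback follows from its construction in Section 3. ∎

**Remark 4.1.** Take $F=X^3+Xv+D$, $h=X-v^3$ and any constant $c$. With $\kappa=-2X^2$, condition (C1) holds. Here the linearization of $F$ is zero, and the ODE escapes in finite time under zero input. No positive input delay could be compensated globally for this plant.

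## 5. Sharpness of the Regularity Threshold

Fix $\sigma>2$ and put $\nu=1/(\sigma-2)$. Let
$$\varphi(s)=\begin{cases}\exp(-s^{-1/(\sigma-1)}),&s>0,\\0,&s\le0,\end{cases}\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
For $a,\ell>0$, consider (1) with $N=2$, $c=h=0$ and
$$F(X,v)=\ell^2\Big(JX+\big[(v-\varphi(X_1))^2-\exp(-a|X|^{-\nu})\big]X\Big).\tag{15}$$
After rescaling space and time, this is the plant with $\ell=1$ attached to a rod of length $\ell$.

**Theorem 5.1.** *For all $a,\ell>0$, the plant (15) with $\kappa=\varphi(X_1)$ satisfies (A1) and (A2). Its data are of order $\sigma$, and $\exp(-ar^{-\nu})$ is a margin. There are $b_1,b_2>0$, depending only on $\sigma$, such that:*

1. *If $\ell^2a^{\sigma-2}\le b_1$, the conclusion of Theorem 4.1 holds.*
2. *If $\ell^2a^{\sigma-2}\ge b_2$ and $d=0$, then no solution with $X_0\ne0$, under any control, satisfies both $\sup_t\|u(\cdot,t)\|<\infty$ and $X(t)\to0$.*

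*Proof.* With $e=v-\kappa$,
$$\frac d{dt}\frac{|X|^2}{2\ell^2}=|X|^2e^2-|X|^2\exp(-a|X|^{-\nu}).$$
This gives (A2) and the stated margin.

By Cauchy's estimates, $\varphi$ is of Gevrey order $\sigma$, with a constant $R_\sigma$ in the role of $R$. Likewise, $F_\kappa$ is of order $1+1/\nu=\sigma-1$ on the unit ball. Thus Definition 2.2 holds with $R=R_\sigma$, $L=2\ell^2$ and $M$ depending on $a,\ell,\sigma$. Part 1 follows from (C2), with $b_1=1/(48R_\sigma)$.

For part 2, suppose that $\|u(\cdot,t)\|\le\bar u$ for all $t$, that $X_0\neq0$, and that $X(t)\to0$.

*Step 1: Regularity of the input.* The even extension of $u$ solves the heat equation on $(-1,1)$. Applying the interior gradient estimate on $2n$ nested cylinders gives, for $t\ge1$,
$$|\partial_t^nu(0,t)|=|\partial_x^{2n}u(0,t)|\le C_0^n(n!)^2\bar u,$$
where $C_0$ is absolute. Rescale time to remove the factor $\ell^2$ from (15). For large times, $v=u(0,\cdot)$ then satisfies
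$$|v^{(n)}|\le(C_0/\ell^2)^n(n!)^2\bar u.\tag{16}$$

*Step 2: A turn with a small tracking error.* The state never vanishes and rotates at unit angular speed, while
$$\frac d{dt}\log|X|=e^2-\exp(-a|X|^{-\nu}).$$
The times at which $X_1$ changes from negative to positive are $2\pi$ apart. Since $X\to0$, there are arbitrarily large such times $t_*$ with $|X(t_*+\pi)|\le|X(t_*-\pi)|$.

Let $r$ be the maximum of $|X|$ on $I=[t_*-\pi,t_*+\pi]$. It is as small as we wish. Then
$$\int_Ie^2\,dt\le2\pi\exp(-ar^{-\nu}).$$
The variation of $\log|X|$ on $I$ is at most twice this bound, so $|X|\ge r/2$ on $I$. With $n=\lfloor ar^{-\nu}/8\rfloor$, we also get
$$\|e\|_{L^2(I)}\le3\cdot36^{-n}.$$

*Step 3: Extrapolation across $t_*$.* Put $\tau=\ell^2/(36C_0n)$, which is at most $1$ for small $r$. Let $I_-=[t_*-\tau,t_*]$ and $I_+=[t_*,t_*+\tau]$. Let $\Pi$ be the Taylor polynomial of $v$ at $t_*$ of degree $n-1$. By (16),
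$$|v-\Pi|\le\bar u\,36^{-n}\qquad\text{on }I_-\cup I_+.$$

On $I_-$ we have $\varphi(X_1)=0$, so $v=e$ and $\|\Pi\|_{L^2(I_-)}\le(\bar u+3)36^{-n}$. The $j$th Legendre polynomial is bounded by $6^j$ on $[1,3]$. Expanding $\Pi$ in these polynomials gives
$$\|\Pi\|_{L^2(I_+)}\le12^n\|\Pi\|_{L^2(I_-)}.$$
Since $\varphi(X_1)=v-e$, it follows that
$$\|\varphi(X_1)\|_{L^2(I_+)}\le2(\bar u+3)\,3^{-n}.\tag{17}$$

*Step 4: Contradiction.* On the second half of $I_+$, we have $X_1=|X|\sin(t-t_*)\ge r\tau/8$. For small $r$, the definition of $n$ gives $1/r\le(9n/a)^{\sigma-2}$. Set $b_2=288\cdot9^{\sigma-2}C_0$. Then
$$\frac8{r\tau}\le\frac{b_2}{\ell^2a^{\sigma-2}}\,n^{\sigma-1}\le n^{\sigma-1}.$$
Hence $\|\varphi(X_1)\|_{L^2(I_+)}\ge\sqrt{\tau/2}\,\exp(-n)$. Since $\tau$ is proportional to $1/n$, this contradicts (17) for large $n$. ∎

**Remark 5.1.** The plant (15) and its feedback are smooth, so it is globally stabilizable behind any finite chain of integrators [4, 5]. It is also forward complete, so a predictor compensates any constant input delay. Together with Remark 4.1, this shows that diffusion and delay are incomparable as actuators: each can stabilize a plant that the other cannot.

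## 6. Conclusions

Under (A1) and (A2), and with Gevrey order below two in time, a heat actuator preserves global input-to-state stabilizability whenever the closed-loop data are of Gevrey order at most two near the origin. This fails at every higher order $\sigma$, where margins of the form $\exp(-ar^{-1/(\sigma-2)})$ mark the borderline.

The controller uses the full state, and its gains were not optimized for implementation. The exact critical constant in Theorem 5.1 and the output-feedback version of Theorem 4.1 are not settled here.

## Appendix

### A. Proof of Lemma 3.1

Fix $n$, and use the variables $\tau=Lt$ and $\xi=X/\delta_n$, with $|\xi|\le1$. Then
$$\mathcal T=\sum_{i=0}^NG_i\partial_i-c,\qquad G_0=L,\qquad(G_1,\dots,G_N)=F_\kappa/\delta_n,$$
and $|G_i|\le L$. With multi-indices in $(\tau,\xi)$, put
$$[\psi]_k=\sum_{|\beta|=k}\frac{\sup|\partial^\beta\psi|}{\beta!}.$$
These seminorms satisfy
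$$[\psi_1\psi_2]_k\le\sum_{i=0}^k[\psi_1]_i[\psi_2]_{k-i},\qquad\sum_i[\partial_i\psi]_k=(k+1)[\psi]_{k+1}.$$

*Step 1: Bounds on the rescaled data.* Put $\varepsilon=R\delta_*$. Let $\psi$ be one of $G_i$, $c$, $\kappa/\delta_n$ or $h_\kappa/\delta_n$. Since $\sigma'<2$,
$$(R/L)^i(i!)^{\sigma'}\le C\varepsilon^i(i!)^2.$$
For $1\le l\le n+1$, the inequality $l!\le(n+1)^{l-1}$ gives
$$R^l\delta_n^{l-1}(l!)^\sigma\le R\,\varepsilon^{l-1}(l!)^2.$$
Pure time derivatives of $F_\kappa$, $\kappa$ and $h_\kappa$ vanish at $X=0$, so the mean value theorem compensates the factor $1/\delta_n$ in that case.

Thus $|\partial^\beta\psi|\le C_1\varepsilon^k(k!)^2$ for $|\beta|=k\le n+1$, with $C_1$ independent of $n$. Put $\varsigma=1/(2L)=2(N+1)\varepsilon$. Since $\sum_{|\beta|=k}1/\beta!=(N+1)^k/k!$, we obtain
$$[\psi]_k\le C_1(\varsigma/2)^kk!\qquad(k\le n+1).$$

*Step 2: Iteration.* Choose an integer $k_0\ge2C_1(\varsigma+2)$. For $\psi=\kappa/\delta_n$ or $h_\kappa/\delta_n$, we claim that
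$$[\mathcal T^j\psi]_k\le\Gamma_{j,k}:=C_1\varsigma^k\frac{((j+k+k_0)!)^2}{(k+k_0)!}\qquad(j+k\le n+1).$$
Step 1 gives the case $j=0$. If the claim holds for $j$, and $j+1+k\le n+1$, then
$$[\mathcal T^{j+1}\psi]_k\le L(k+1)\Gamma_{j,k+1}+C_1\sum_{i=1}^k\Big(\frac\varsigma2\Big)^ii!\,(k+1-i)\Gamma_{j,k+1-i}+C_1\sum_{i=0}^k\Big(\frac\varsigma2\Big)^ii!\,\Gamma_{j,k-i}.$$

Put $K=k+k_0+1$. For $0\le i\le k+1$,
$$\frac{\Gamma_{j,k+1-i}}{\Gamma_{j+1,k}}=\varsigma^{1-i}\Big(\frac{(j+K-i)!}{(j+K)!}\Big)^2\frac{(K-1)!}{(K-i)!}\le\varsigma^{1-i}\frac{(K-i)!}{K\cdot K!}.$$
Also $\binom Ki\ge K$ for $1\le i\le K-1$. After division by $\Gamma_{j+1,k}$, the three terms above are therefore at most $1/2$, $C_1\varsigma/K$ and $2C_1/K$. Their sum is at most $1$, which proves the claim.

Finally, $\Gamma_{n,0}$, $\Gamma_{n+1,0}$ and $\Gamma_{n,1}$ are at most $C((n+k_0+1)!)^2$. This is at most $C(2n)!\,3^{-n}$, because $(2n)!\ge4^n(n!)^2/(2n+1)$. Returning to $(t,X)$ proves the lemma. ∎

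### B. Proof of Lemma 3.2

Below, a dot denotes the derivative along $\dot X=F(t,X,\kappa+e,D)$.

*Step 1.* Define $\psi$ by $\psi(0)=0$ and $\psi'=\min\{1,\alpha_3\circ\alpha_2^{-1}\}$. Then $\psi'(V)\le\alpha_3(|X|)$. By (A2) and Young's inequality,
$$\psi(V)^{\textstyle\cdot}\le-\tfrac12\psi'(V)\alpha_3(|X|)+\gamma_0(|D|)+\tfrac12|V_X|^2\,\big|F(t,X,\kappa+e,D)-F(t,X,\kappa,D)\big|^2.$$
Put $\alpha_4=\frac12(\psi'\circ\alpha_1)\alpha_3$. By (A1), the last term is at most $\Lambda(|X|)\Lambda(|e|)\Lambda(|D|)e^2$. If $m\equiv0$, take $V_1=\psi(V)$.

*Step 2.* If $m$ is a margin, take $V_1=\psi(V)+\psi_1(V_m)$. Here $\psi_1$ is $C^1$, with $\psi_1(0)=0$, $0\le\psi_1'\le1$ and $\psi_1'=1$ near $0$. We choose the support of $\psi_1'$ so small that $\psi_1(V_m)$ is constant for $\delta/2\le|X|\le\delta$, and we extend it by that constant. For some $\delta'>0$, we have $\psi_1'(V_m)=1$ on $\{|X|\le\delta'\}$.

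If $|e|\le\delta$, Definition 2.1 and (A1) give
$$\psi_1(V_m)^{\textstyle\cdot}\le-\psi_1'(V_m)m^2+e^2+\Lambda(|D|)|D|.$$
If $|e|>\delta$, compare with $e=0$ instead. This adds a term $\Lambda(|e|)\Lambda(|D|)|e|$, in which $|e|\le e^2/\delta$.

*Step 3.* In all cases,
$$\dot V_1\le-\alpha+G\Lambda(|D|)+\gamma(|D|),\qquad G=\Lambda(|X|)\Lambda(|e|)e^2.$$
Moreover,
$$G\Lambda(|D|)\le\Lambda(1)G+G^2+|D|^2\Lambda(|D|)^2.$$
Since $G^2$ is bounded by an expression of the same form as $G$, enlarging $\Lambda$ and $\gamma$ completes the proof. ∎

### C. Proof of Proposition 3.2

Let $y_j=\int_0^1up_j\,dx$ and $y_0=U+d_1$. As in (4),
$$\dot y_j=\mu_j(y_{j-1}-y_j)+cy_j+\int_0^1fp_j\,dx-p_j(0)(h+d_0).\tag{18}$$
Let $\varrho$ bound both $|X_0|+\|u_0\|$ and $d$ on $[0,1]$. Choose a depth $n$ common to all states with $|X|\le\varrho+1$ and $\sup_{j\ge1}|y_j|\le\varrho+1$. Let $U^n(t,X,y_1,\dots,y_n)$ be the law (6) computed with the gains $k_j^n$.

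With $U=U^n$, consider the ODE, the first $n$ equations (18), and Green's formula at $x=0$. They form a closed Volterra system for $(X,y_1,\dots,y_n,u(0,\cdot))$. Its kernels are $O((t-\tau)^{-1/2})$, and its nonlinearities are Lipschitz on bounded sets. The contraction principle gives a unique bounded solution on an interval whose length depends only on $\varrho$. Green's formula then defines $u$. Its first $n$ moments solve the same linear equations as $y_1,\dots,y_n$ and so coincide with them.

It remains to check that $n$ is still a depth. By (2), the part of $u$ generated by $u_0$, $f$ and the flux is at most $\exp(\bar ct)(\varrho+\Lambda(\varrho)\sqrt t)$. By (18) and induction on $j$, every moment of the part generated by the Dirichlet datum is at most
$$\mu_1t\exp(\bar ct)\,\|U^n+d_1\|_{L^\infty(0,t)}.$$
Thus $n$ remains a depth, and $U^n$ agrees with (6), for a time depending only on $\varrho$.

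The same bounds show that any solution of the full closed loop solves the truncated problem for a short time, which gives uniqueness. All estimates are uniform in the initial time, which gives the continuation criterion. ∎
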